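# Sharp limits on distribution-free meta-analysis of reported median survival times

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-analysis of median survival often has three numbers from each study: the Kaplan–Meier median and its Brookmeyer–Crowley confidence limits. We ask how precisely these numbers determine the average of the study-specific medians when coverage must hold uniformly over continuous survival functions, as it does for the reported intervals. We consider $N$ studies of size $n$ with independent censoring and follow-up past the median, where $n,N\to\infty$ and $\log N/\log n\to\gamma<\infty$. We find the smallest asymptotic length of such a pooled interval when the data follow a smooth location random effects model. Relative to the average length of the reported intervals, it is $1/2$ if $\gamma<1/4$. If $\gamma>1/4$, it is an explicit constant that is positive exactly when there is censoring before the median. With such censoring, pooling therefore gains only a bounded factor, rather than the factor $\sqrt N$ of the Wald interval. We construct intervals that come arbitrarily close to these bounds by using the asymmetry of the reported limits. Richer reports do better. A second interval, whose normal quantile is an irrational multiple of the first, reduces the constant to zero. When $\gamma<1/2$, Kaplan–Meier curves with Greenwood variances give uniform coverage at the Wald length.

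## 1 Introduction

Median survival is among the most commonly reported summaries of a time-to-event study. Trial registries often give the median and its confidence interval without the survival curve. Anyone who synthesizes such studies needs to know how much these three numbers can support.

McGrath et al. [1] convert each interval into a standard error and pool the medians by inverse-variance weighting. They prove that this standard error is consistent for a fixed distribution with a positive, continuous density at the median. Their simulations use standard parametric distributions, and they name more complex distributions as a topic for future work.

Such distributions are common. Progression is recorded at scheduled assessments, so progression-free survival curves tend to fall in steps [2]. Steep drops and flat stretches do not harm a single Brookmeyer–Crowley interval [3], because its construction commutes with increasing transformations of time. Averaging does not commute with these transformations, and it is unclear whether a useful pooled interval can keep the guarantee of its inputs.

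The following example shows the difficulty. Suppose that a survival curve falls in equally spaced steps, each as high as the half-width of the pointwise confidence band. The lower limit, median and upper limit then lie on three consecutive steps. Every study reports a symmetric interval of ordinary length. Yet, depending on where the level $1/2$ meets a step, the reported median can be biased by a quarter of that length.

In this article, we determine the asymptotic price of uniform coverage. We first bound the bias of a Kaplan–Meier median by the expected length and asymmetry of its interval, and turn the bound into pooled intervals that need no smoothness assumption. We then show that these intervals are essentially the shortest possible in a smooth random effects model with studies of equal size $n$. With fewer than about $n^{1/4}$ studies, pooling can only halve the length of a single-study interval. With more studies, the random asymmetry of the reports begins to reveal the steps. Censoring produces the same kind of asymmetry, so a positive limit remains for every polynomial number of studies. Finally, we describe two reporting formats that remove this limit.

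## 2 Methods

### 2.1 Setting

Each of $N$ independent studies observes $n$ i.i.d. right-censored event times. Times are real-valued, so they may be log times. For a continuous survival function $S$, let $H=-\log S$ and $Q(u)=\inf\{t:H(t)\ge u\}$. The median is $m=Q(\log2)$.

Fix $c_0>0$. Let $\mathcal P$ be the class of studies in which

- the event time $T$ has a continuous survival function,
- the censoring time $C$ is independent of $T$, and
- $C$ is at least the 60th percentile of $T$ with probability at least $c_0$.

Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha/2}$. A study reports $(L,\widehat m,U)$. These are the first times at which the lower pointwise Greenwood limit, the Kaplan–Meier estimate and the upper limit are at most $1/2$. This is the usual implementation of the Brookmeyer–Crowley method. All studies use the same scale, which may be the identity, log or log-minus-log scale. We write
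$$W=U-L,\qquad A=U+L-2\widehat m$$
for the length and asymmetry. If $U$ is not reached, then $U=W=\infty$.

The target is $\theta_N=\sum_ia_im_i$, where the weights $a_i$ are nonrandom. Throughout,
$$n\to\infty,\qquad N\to\infty,\qquad \log N/\log n\to\gamma\in[0,\infty).$$
Following Li [4], we call an interval $I$ *honest* if
$$\liminf_{n\to\infty}\ \inf_{P_1,\dots,P_N\in\mathcal P}P(\theta_N\in I)\ge1-\alpha .$$

We compare honest intervals by their length under favorable conditions, with $a_i=1/N$. In the *smooth model*, $m_i\sim\mathrm{Normal}(\theta,\tau^2)$ independently, with $\tau>0$ fixed. The event and censoring times of study $i$ are distributed as $(m_i+T^\circ,m_i+C^\circ)$, where $(T^\circ,C^\circ)$ is a fixed member of $\mathcal P$ with median $0$. Near $0$, the time $T^\circ$ has a positive Lipschitz hazard $h_T$, and $C^\circ$ has a Lipschitz hazard $h_C$ that is either positive or identically zero.

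For any study, define
$$y(u)=e^{-u}P\{C\ge Q(u)\},\qquad v(u)=\int_0^u\frac{dt}{y(t)},$$
and let $y_0=y(\log2)$ and $v_0=v(\log2)$. In the smooth model, the asymptotic half-length of a reported interval is $w=z\sqrt{v_0/n}/h_T(0)$. Censoring enters our results through
$$\kappa=(2y_0\sqrt{v_0})^{-1/2}.$$
We have $\kappa\ge1$, with equality exactly when there is no censoring before the median (Section S1).

Let $Z$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Let $X=Z\bmod z\in[0,z)$, and put
$$\rho(\kappa)=\tfrac12-E(1-\kappa X/z)_+ .$$
This function increases strictly from $\rho(1)=0$ to $\rho(\infty)=1/2$.

### 2.2 Asymmetry-based approach

#### 2.2.1 Study level

We consider three allowances for bias. The first is
$$b^{(1)}=\frac W4+\lambda|A|,\qquad \lambda=\frac14+\sum_{j\ge1}\Big(j+\frac12\Big)e^{-j^2z^2/2}.$$
For 95% intervals, $\lambda<1/2$. The second has tuning constants $\kappa_0\ge1$ and $r>0$:
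$$b^{(2)}=\rho(\kappa_0)\frac W2+\Pi,\qquad \Pi=\frac{(\sqrt z\,n^{1/4}|A|-\kappa_0rW)_+}{4z\phi(z)\phi(r)}.$$
The third applies if the study also reports an interval with normal quantile $z'\in(0,z)$, where $z'/z$ is irrational. Writing $A'$ for its asymmetry, we set
$$b^{(3)}=(|A|+|A'|)\log N.$$

**Proposition 1.** *Let $b$ be any of these allowances, and fix $\varepsilon,M>0$. For all large $n$, every study in $\mathcal P$ and every nondecreasing $f:[-\infty,\infty]\to[-1,1]$ with $f(m)=0$ satisfy*
$$|Ef(\widehat m)|\le E(b^f+\varepsilon W^f)+n^{-M}.$$
*The superscript means that $f$ is first applied to each reported time.*

For times restricted to a bounded range, $f$ can be linear, and the left side is then the rescaled bias of $\widehat m$. The proof is given in Section S2 of the Supplementary Material. It represents the report approximately as an unknown increasing function evaluated at $Z-z$, $Z$ and $Z+z$. If reports are always symmetric, this function has periodic increments, which limits the bias to $W/4$. The three arguments also carry noise of order $n^{-1/4}$. A steep part of the function amplifies this noise, and $\Pi$ detects the amplification.

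#### 2.2.2 Meta-analytic level

Let $\Lambda=1$, $n^{1/4}$ and $\log N$ for $b^{(1)}$, $b^{(2)}$ and $b^{(3)}$, respectively. Let $W^*=\max_i|a_i|W_i$. Consider the interval
$$\sum_ia_i\widehat m_i\ \pm\ \Big\{\sum_i|a_i|(b_i+\varepsilon W_i)+(\log N)^3\sqrt{N\Lambda}\;W^*\Big\},\tag{1}$$
which is the whole line if some limit is not reached.

**Theorem 1.** *For any nonrandom weights and any fixed $\varepsilon>0$, $\kappa_0\ge1$ and $r>0$, the interval (1) is honest, provided that $\Lambda\le N$.*

The proof is given in Section S3. The errors $\widehat m_i-m_i$ obey no uniform moment bound. The main step shows that the longest reported interval nevertheless controls all of them at once, with probability $1-\alpha-o(1)$.

**Remark 1.** Treating each arm as a study and using weights of both signs gives honest intervals for an average difference of medians. Using log times gives intervals for an average log ratio.

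### 2.3 Limits of precision

Set $\rho^*=1/2$ if $\gamma<1/4$, and $\rho^*=\rho(\kappa)$ otherwise.

**Theorem 2.** *Fix a smooth model, $\varepsilon>0$ and a sign $\pm$. Suppose that $\rho^*>0$. For each large $n$ there is a population of uncensored studies, with continuous survival functions that have a positive, continuous density at the median, such that $N$ studies drawn independently from it satisfy the following.*

1. *The total variation distance between the joint law of their reports and its counterpart in the smooth model tends to zero.*
2. *With probability tending to one, $\pm N^{-1}\sum_i(m_i-\widehat m_i)\ge(\rho^*-\varepsilon)w$.*

No diagnostic based on the reports can therefore detect this bias. The proof is given in Section S4. For large $N$, it uses curves whose steps amplify the noise of an uncensored study just enough to imitate a censored one. The population is then reweighted until the laws of a report agree to any prescribed power of $1/n$.

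Together, Theorems 1 and 2 give our main result. Let $\bar W=N^{-1}\sum_iW_i$. Call a number $c$ *attainable* if some honest interval for $N^{-1}\sum_im_i$ has length at most $c\bar W$ with probability tending to one in the given smooth model.

**Theorem 3.** *For intervals based on $n$ and the reports $(L_i,\widehat m_i,U_i)$, the infimum of the attainable numbers is*
$$\begin{cases}1/2,&0\le\gamma<1/4,\\ \rho(\kappa),&1/4<\gamma<\infty.\end{cases}$$
*If every study also reports an interval with $z'\in(0,z)$ and $z'/z$ irrational, the infimum is $0$ for all $\gamma$.*

For comparison, the Wald interval for this average has length $\{1+o_p(1)\}\bar W/\sqrt N$. The proof of Theorem 3 is given in Section S5.

**Remark 2.** The obstruction also applies to the random effects mean. When $\kappa>1$, the populations constructed in Section S4.3 have a mean median that differs from $\theta$ by at least $\{\rho(\kappa)-\varepsilon\}w$. When $\gamma>1$, this exceeds the usual standard error $\tau/\sqrt N$ by an unbounded factor.

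### 2.4 Kaplan–Meier curves

Suppose now that $\widehat H=-\log\widehat S$ and its Greenwood standard error $\widehat s$ are available. For each study, put $e_n=n^{-1/4}\log^2n$ and
$$R(c)=\inf\{t:\widehat H(t)\ge\log2+c\,\widehat s(t)\},\qquad \widehat\sigma=\frac{R(z)-R(-z)}{2z},$$
$$\Delta=\sup_{|c|\le2\log n}|R(c)-\widehat m-c\widehat\sigma|+e_n\widehat\sigma .$$

**Proposition 2.** *The interval*
$$\sum_ia_i\widehat m_i\pm\Big\{z\Big(\sum_ia_i^2(\widehat\sigma_i+2\Delta_i)^2\Big)^{1/2}+(1+2\log n)\sum_i|a_i|\Delta_i\Big\},$$
*taken to be the whole line if an entry is not finite, is honest. In the smooth model with $a_i=1/N$ and $\gamma<1/2$, its length is $\{1+o_p(1)\}\bar W/\sqrt N$.*

In this range, the loss in Theorem 3 is thus due entirely to what is reported. The proof is given in Section S5.

## 3 Numerical illustration

By Poisson summation, $X/z$ has density $1+2\sum_{j\ge1}e^{-2\pi^2j^2/z^2}\cos(2\pi jx)$ on $[0,1)$. For 95% intervals, it follows that $\rho(\kappa)$ is within $0.002$ of $(1-1/\kappa)/2$.

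Table 1 evaluates the constant for exponential event times with mean 40 and the exponential censoring distributions used in [1]. The last column is the number of studies at which the Wald length $\bar W/\sqrt N$ equals $\rho(\kappa)\bar W$. The entries are values of the limiting formula, not simulation results.

**Table 1.** Limiting constants for 95% intervals.

| Mean censoring time | $\kappa$ | $\rho(\kappa)$ | $\rho(\kappa)^{-2}$ |
|---|---|---|---|
| No censoring | 1 | 0 | $\infty$ |
| 60 | 1.18 | 0.076 | 175 |
| 40 | 1.28 | 0.108 | 85 |
| 25 | 1.47 | 0.160 | 39 |

## 4 Discussion

A single reported interval is valid without smoothness of the survival curve. Our results show that the $\sqrt N$ gain from pooling censored studies does rest on further assumptions, which the reported medians and limits cannot verify.

### 4.1 Related methods

The closest work is that of McGrath et al. [1], preceded by Ozturk and Balakrishnan [5] for uncensored quantiles. Okuda et al. [6] estimate the variance of a pooled difference of medians from the dispersion between studies, with $N$ fixed in their asymptotic analysis. Goldman and Kaplan [7] treat linear combinations of quantiles from individual data under smoothness conditions. Theorem 2 does not contradict these results, because its distributions change with $n$.

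For one uncensored sample, Paul and Kuchibhotla [8] show that a distribution-free interval for the median has the Wald length under the usual density condition. Theorem 3 shows that this fails for pooled reports. Zou and Ding [9] construct meta-analytic intervals that allow for study-specific biases, with the bound on the bias as a sensitivity parameter. Proposition 1 supplies a bound from the data for the bias of the median estimator itself. Averages of fixed study effects as targets are discussed by Rice et al. [10].

Several of our tools are classical. Lower bounds for honest intervals through indistinguishable alternatives go back to Bahadur and Savage [11] and Low [12]. The relative noise of order $n^{-1/4}$ is that of the Bahadur–Kiefer remainder [13]. The periodic structure, and the ability of noise to expose it, parallel aliasing and dither in quantization theory [14].

### 4.2 Limitations and future work

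The results are asymptotic and assume equal study sizes. The last term in (1) is negligible in the limit but very large at practical sizes. We use (1) to establish the sharp constants, and a calibrated version for small meta-analyses remains to be developed. The interval based on $b^{(2)}$ is honest for every $\kappa_0$, but we prove its optimality only for $\kappa_0=\kappa$. At $\gamma=1/4$, our arguments place the constant between $\rho(\kappa)$ and $1/2$ without determining it.

The lower bound concerns the equally weighted average of heterogeneous medians. It does not apply when all medians are assumed equal, where sign-based methods such as the median of medians [15] are available. Nor does it cover procedures that also use event counts or numbers at risk. Proposition 2 assumes exact curves, whereas digitized curves [16] contain errors.

### 4.3 Conclusions and recommendations

Analysts who pool reported medians should state the smoothness of the survival curves near the median as an assumption. This matters most for outcomes that are recorded at scheduled assessments. Symmetric intervals are not evidence that the assumption holds. Registries could reduce the reliance on it by providing the Kaplan–Meier curve near the median, or a second confidence interval.

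# Supplementary Material

## S1 Preliminaries

A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. For signed measures, this refers to the total variation norm. We write $\tilde O(c_n)$ for a quantity bounded by $c_n$ times a power of $\log n$, outside an event of negligible probability. Bounds for a general study are uniform over $\mathcal P$. Since $N$ is polynomial in $n$, they hold for all studies at once. Put
$$\delta=\sqrt{2z}\,n^{-1/4}.$$

The function $G(u)=P\{C\ge Q(u)\}$ is nonincreasing, so $v(u)\le(e^u-1)/G(u)$. Hence
$$y(u)\sqrt{v(u)}\le\{G(u)e^{-u}(1-e^{-u})\}^{1/2}\le\tfrac12\sqrt{G(u)}.\tag{S1}$$
If $G(\log2)=1$, then $y_0=1/2$ and $v_0=1$. This proves the claim about $\kappa$ in Section 2.1.

The variables $H(T_k)$ are standard exponential. Almost surely $T_k=Q(H(T_k))$, and $T_k\le C_j$ if and only if $H(T_k)\le H(C_j)$. Every reported time is therefore $Q$ applied to the corresponding report for the transformed sample.

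We apply the strong approximation of Major and Rejtő [17] to the transformed sample on $[0,0.9]$, where the probability of being at risk is at least $0.4c_0$. We need it in the following form, which follows from their exponential inequality on taking logarithms. On a suitable probability space there is a Brownian motion $B$ such that
$$\sup_{0<u\le0.9}\big|\widehat H(Q(u))-u+n^{-1/2}B(v(u))\big|=\tilde O(n^{-1}),\tag{S2}$$
with constants depending only on $c_0$. Atoms in the transformed censoring law cause no difficulty. Spreading them slightly to the right changes the estimated curve with arbitrarily small probability.

The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts give
$$\sup_{0<u\le0.9}\big|n\widehat s^{\,2}(Q(u))-v(u)\big|=\tilde O(n^{-1/2}).\tag{S3}$$

**Lemma 1.** *For a study in $\mathcal P$, let $s=\sqrt{v_0/n}$ and $q(x)=Q(\log2+sx)-m$. There are independent standard normal variables $Z,\xi_0,\xi_1,\xi_2$ such that the following hold outside an event of negligible probability.*

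*(a) We have $(L,\widehat m,U)=m+(q(x_-),q(x_0),q(x_+))$, where $x_-,x_0,x_+$ are within $e_n$ of $Z-z,Z,Z+z$. The same holds at any other fixed level. For all $|c|\le2\log n$, we have $R(c)=m+q(x(c))$ with $|x(c)-Z-c|\le e_n$.*

*(b) Up to errors $\tilde O(n^{-3/8})$,*
$$x_-=Z-z+\delta d_0(Z)\xi_0,\qquad x_0-x_-=z+\delta d_1(Z)\xi_1,\qquad x_+-x_0=z+\delta d_2(Z)\xi_2 .$$
*On $[-\log n,\log n]$, the nonrandom functions $d_j$ have bounded Lipschitz constants, $d_0=\tilde O(1)$, and $1-o(1)\le d_1,d_2\le O(1)$. In the smooth model, $d_1,d_2\to\kappa$ uniformly there.*

*Proof.* Let $c\in\{-z,0,z\}$. On the log, identity and log-minus-log scales, the crossing conditions are
$$\widehat H\ge\log2+c\widehat s,\qquad \widehat H\ge\log2+\log(1+c\widehat s),\qquad \widehat He^{-c\widehat s/\widehat H}\ge\log2 .$$
Since $\widehat s\le2\widehat H$, the last condition forces $\widehat H$ to be bounded away from zero. Thus each has the form $\widehat H\ge\log2+c\widehat s+O(\widehat s^{\,2})$.

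Put $u_*=\log2-2s\log n$ and
$$Z=\frac{B(v(u_*))}{\sqrt{v(u_*)}},\qquad \beta(x)=\frac{B(v(\log2+sx))-B(v(u_*))}{\sqrt{v_0}}.$$
We may assume that $|Z|\le\log n$. For $|x|\le4\log n$, (S2) and (S3) turn the crossing condition into
$$x-Z-\beta(x)\ge c+\tilde O(n^{-1/2}).$$
This also holds for $R(c)$, uniformly in $|c|\le2\log n$.

The increments of $\beta$ have variance $O(n^{-1/2}|x-x'|)$. Hence, outside an event of negligible probability, $|\beta|\le e_n/2$ on this range, and $\beta$ oscillates by $\tilde O(n^{-3/8})$ over distances at most $e_n$. There is no crossing before this range, because $\widehat H$ and $\widehat s$ are nondecreasing. This proves (a), and it places the crossing at $Z+c+\beta(Z+c)+\tilde O(n^{-3/8})$.

On $x\ge-2\log n$, the process $\beta$ is independent of $Z$ and has independent increments. Its variance per unit length is $\{\sqrt{nv_0}\,y(\log2+sx)\}^{-1}$. This is $O(\delta^2)$, and by (S1) it is at least $\{1-o(1)\}\delta^2/z$. In the smooth model it is $\{1+o(1)\}\kappa^2\delta^2/z$. Standardizing $\beta(Z-z)$ and the next two increments, given $Z$, proves (b). ∎

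## S2 Proof of Proposition 1

### S2.1 Two Gaussian inequalities

**Lemma 2.** *Let $q$ be nondecreasing on $\mathbb R$, with $q(0-)\le0\le q(0+)$. Put $W(x)=q(x+z)-q(x-z)$ and $A(x)=q(x+z)+q(x-z)-2q(x)$. Assume that $q(Z)$ and $W(Z)$ are integrable.*

*(a) We have $|Eq(Z)|\le E\{W(Z)/4+\lambda|A(Z)|\}$.*

*(b) If $A=0$ almost everywhere, then $q(x+z)-q(x)$ equals a constant $w_q$ almost everywhere. Suppose in addition that $p\ge0$ and that the Stieltjes measure satisfies $dq(I)\le\kappa_0w_q|I|/z+p$ for every closed interval $I\subset(-z,z)$. Then $|Eq(Z)|\le\rho(\kappa_0)w_q+p$.*

*Proof.* Since $q(x)$ can be replaced by $-q(-x)$, it suffices to bound $Eq(Z)$ from below. Write $Z=X+Kz$ with $K$ an integer. By symmetry, $EK=-1/2$, and $z-X$ has the law of $X$.

(a) Let $p_k=P(K=k\mid X)$, which is proportional to $e^{-(X+kz)^2/2}$. For $j\ge1$,
$$p_{k+j}\le e^{-j^2z^2/2}p_k\quad(k\ge0),\qquad p_{k-j}\le e^{-j^2z^2/2}p_k\quad(k\le-1).\tag{S4}$$
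The function $\mu(x)=-E(K\mid X=x)$ has derivative $z\operatorname{Var}(K\mid X=x)>0$. It runs from $0$ to $1$ on $[0,z]$, and $E\mu(X)=1/2$.

Let $D=q(X)-q(X-z)$ and $A_k=A(X+kz)$. Let $I_K=\{0,\dots,K-1\}$ if $K\ge0$, and $I_K=\{K+1,\dots,-1\}$ otherwise. Summing second differences gives
$$q(Z)=q(X)+KD+\sum_{k\in I_K}|K-k|A_k,\qquad \frac{W(Z)}2=D\pm\Big(\frac{A_K}2+\sum_{k\in I_K}A_k\Big),$$
with the plus sign when $K\ge0$. Therefore
$$q(Z)+\frac{W(Z)}4\ge q(X)+\Big(K+\frac12\Big)D-\Big\{\frac{|A_K|}4+\sum_{k\in I_K}\Big(|K-k|+\frac12\Big)|A_k|\Big\}.$$
By (S4), the expression in braces has mean at most $\lambda E|A(Z)|$. The other terms on the right have total mean
$$E[\{\tfrac32-\mu(X)\}q(X)]+E[\{\mu(X)-\tfrac12\}q(X-z)].$$
The first expectation is nonnegative because $q(X)\ge0$. The second is the covariance of two nondecreasing functions of $X$, so it is also nonnegative.

(b) For almost every $x$, the sequence $q(x+jz)$ is linear in $j$. By monotonicity, its slope is $w_q=z\lim_{t\to\infty}q(t)/t$. Hence $Eq(Z)=Eq(X)-w_q/2$. Almost surely, $q(X)\ge0$ and $q(X)\ge w_q-dq([X-z,0])$. It follows that
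$$q(X)\ge w_q\{1-\kappa_0(z-X)/z\}_+-p.$$
Taking expectations finishes the proof. ∎

### S2.2 Proof

Suppose that the inequality fails along a sequence $n\to\infty$ of studies and functions $f$. We pass to subsequences without changing notation. Define
$$q_n(x)=\frac{f(Q(\log2+sx))}{|Ef(\widehat m)|},\qquad |x|\le4\log n,$$
and extend $q_n$ as a constant on each side. Then $q_n(0)=0$ and $|q_n|\le n^M$, so events of negligible probability can be ignored in all expectations below. Let $W_n,A_n,\Pi_n,b_n$ denote the quantities computed from the reports on this normalized scale. We have
$$|Eq_n(x_0)|\to1,\qquad Eb_n+\varepsilon EW_n\le1.\tag{S5}$$

By Lemma 1(a), $W_n\ge dq_n([Z-z/2,Z+z/2])$. Thus $\int P(|Z-x|\le z/2)\,dq_n(x)$ is bounded. By Helly's theorem, $q_n$ converges to a nondecreasing function $q$ at its continuity points, and $q(0-)\le0\le q(0+)$. Moreover,
$$E[|q_n(x_0)|;|Z|>t]\le\int P\{|Z|\ge\max(t,|x|-z/4)\}\,dq_n(x)+o(1).$$
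The ratio of this integrand to $P(|Z-x|\le z/2)$ tends to zero as $t\to\infty$, uniformly in $x$. Hence $q(Z)$ is integrable and $|Eq(Z)|=1$. In particular, $q$ is not constant and $EW(Z)>0$. Fatou's lemma bounds $EW(Z)$ and $E|A(Z)|$ by the lower limits of $EW_n$ and $E|A_n|$.

*The allowance $b^{(1)}$.* Lemma 2(a) and (S5) give $1\le1-\varepsilon EW(Z)$, a contradiction.

*The allowance $b^{(3)}$.* By (S5), both limiting asymmetries vanish almost everywhere. By Lemma 2(b), $dq$ is invariant under translation by $z$ and by $z'$. These translations generate a dense group, so $dq$ is a multiple of Lebesgue measure. Then $Eq(Z)=0$, a contradiction.

*The allowance $b^{(2)}$.* By (S5), $E|A_n|=O(n^{-1/4})$. Thus $A=0$ almost everywhere, and $dq$ has period $z$ and mass $w_q>0$ per period. Let $p=\lim E\Pi_n$. By the Arzelà–Ascoli theorem, we may assume that $d_1$ and $d_2$ converge locally uniformly, to limits that are at least $1$.

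Take a smooth, compactly supported $\psi$ with $0\le\psi\le\phi$. Put
$$\chi=\operatorname{sign}(\xi_2-\xi_1)\,1\{|\xi_2-\xi_1|>\sqrt2\,r\}.$$
Then
$$E\chi=E\chi\xi_0=0,\qquad E\chi\xi_2=-E\chi\xi_1=\sqrt2\,\phi(r),\qquad E|\chi|=2\bar\Phi(r).$$
Since $|\chi|\psi(Z)/\phi(Z)\le1$,
$$2z\phi(z)\phi(r)E\Pi_n\ge E\Big[\frac{\psi(Z)}{\phi(Z)}\Big\{\frac{z\chi A_n}{\sqrt2\,\delta}-\frac{\kappa_0r|\chi|W_n}2\Big\}\Big].\tag{S6}$$

Fix $\xi_0,\xi_1,\xi_2$ of absolute value at most $\log n$. By Lemma 1(b), each of $x_-,x_0,x_+$ lies between two values $Z+c+\delta\,\Xi(Z)\pm n^{-1/3}$. Here $c\in\{-z,0,z\}$, and $\Xi$ is the corresponding partial sum of the $d_j\xi_j$. The maps $x\mapsto x+\delta\,\Xi(x)\pm n^{-1/3}$ are increasing, with inverses $t-\delta\,\Xi(t)+o(\delta)$. By Fubini's theorem,
$$\int\psi(x)\{q_n(x+c+\delta\,\Xi(x)\pm n^{-1/3})-q_n(x+c)\}\,dx=\delta\int(\psi\,\Xi)(t-c)\,dq_n(t)+o(\delta),$$
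uniformly in these $\xi_j$.

Since $q_n$ is monotone, the two signs bracket the true values. Multiplying by $\chi$ and averaging gives
$$\frac1\delta E\Big[\frac{\psi(Z)}{\phi(Z)}\chi A_n\Big]=\sqrt2\,\phi(r)\Big[\int\{\psi(d_2-d_1)\}(t-z)\,dq_n(t)+2\int\psi d_1\,dq_n\Big]+o(1).$$
By the periodicity of $dq$, the limit is $\sqrt2\,\phi(r)\int\psi(d_1+d_2)\,dq$, which is at least $2\sqrt2\,\phi(r)\int\psi\,dq$. The subtracted term in (S6) converges to $2\kappa_0r\bar\Phi(r)w_q\int\psi\,dx$, and $r\bar\Phi(r)\le\phi(r)$. Therefore
$$\int\psi\,dq\le\frac{\kappa_0w_q}z\int\psi\,dx+\phi(z)p .$$

Letting $\psi$ decrease to $\phi(z)1_I$ verifies the condition of Lemma 2(b). Hence $1\le\rho(\kappa_0)w_q+p$. By (S5), the right side is at most $1-2\varepsilon w_q$, a contradiction. ∎

## S3 Proof of Theorem 1

Let $D_i=|a_i|\max(|L_i-m_i|,|U_i-m_i|)$.

**Lemma 3.** *Uniformly over $\mathcal P^N$ and the weights, $P(\max_iD_i>W^*\log N)\le\alpha+o(1)$.*

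*Proof.* Apply Lemma 1 independently to each study. Put $\eta=(\log N)^{-1/4}$, which exceeds $e_n$ for large $n$. Put $z_1=z-2\eta$ and $\alpha_1=2\bar\Phi(z_1)$, so that $\alpha_1\to\alpha$.

For each study, form the cells $[d,d+\eta]$ and $[-d-\eta,-d]$, where $d=0,\eta,2\eta,\dots$ and $d\le2\sqrt{\log N}$. The *size* of a cell is the increment of $|a_i|q_i$ across it. A cell on the right is *reached* if $Z_i>d-z_1$, and *passed* if $Z_i>d+z_1$. For cells on the left, use $-Z_i$ instead.

Consider any fixed set of cells of one study. Let $d_+$ and $d_-$ be the smallest values of $d$ on the two sides, with $\infty$ for an empty side. Then
$$P(\text{some cell is passed})=\bar\Phi(d_++z_1)+\bar\Phi(d_-+z_1)\le\alpha_1,$$
$$P(\text{some cell is reached})=\min\{1,\ \bar\Phi(d_+-z_1)+\bar\Phi(d_--z_1)\}.$$
By log-concavity, $\bar\Phi(d+z_1)/\bar\Phi(d-z_1)\le\bar\Phi(z_1)/\bar\Phi(-z_1)\le\alpha_1$. So the first probability is at most $\alpha_1$ times the second.

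Order the cells of all studies by decreasing size, breaking ties in a fixed way. Condition on $(Z_j)_{j\ne i}$. Apply the comparison to those cells of study $i$ that precede every reached cell of the other studies. This gives
$$P(\text{the first reached cell is in study }i\text{ and is passed})\le\alpha_1P(\text{it is in study }i).$$
Summing over $i$, the first reached cell is passed with probability at most $\alpha_1$.

With probability $1-o(1)$, Lemma 1(a) holds for all studies and $\max_i|Z_i|\le2\sqrt{\log N}$. A cell that is reached but not passed then lies in $[x_-,x_+]$, so its size is at most $W^*$. Unless the first reached cell is passed, all passed cells therefore have size at most $W^*$. The passed cells of a study cover any gap between $0$ and $[x_-,x_+]$. Hence $D_i\le(2+2\sqrt{\log N}/\eta)W^*\le W^*\log N$ for large $N$. ∎

*Proof of Theorem 1.* Define the nonrandom scale
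$$\ell=\inf\Big\{t\ge0:\sum_iP(D_i>t)\le\log N\Big\}.$$
It is finite, and $\sum_iP(D_i>\ell)\le\log N\le\sum_iP(D_i\ge\ell)$. By independence, with probability $1-o(1)$ we have $\ell\le\max_iD_i$, and at most $2\log N$ studies have $D_i>\ell$.

Let $f_i(t)$ be $|a_i|(t-m_i)$ truncated to $[-\ell,\ell]$, and put $B_i=b_i^{f_i}+\varepsilon W_i^{f_i}$. Then $0\le B_i\le O(\Lambda\ell)$. If $EB_i>\ell$, scale $B_i$ down so that its mean is $\ell$. In either case, Proposition 1 with $M>\gamma$ gives
$$|Ef_i(\widehat m_i)|\le EB_i+\ell n^{-M}.$$
Also $EB_i^2=O(\Lambda\ell^2)$. By Chebyshev's inequality, with probability $1-O(1/\log N)$,
$$\Big|\sum_i\operatorname{sign}(a_i)f_i(\widehat m_i)\Big|\le\sum_iB_i+\ell\sqrt{N\Lambda\log N}.$$

Truncation has no effect on a study with $D_i\le\ell$. Each other study changes this inequality by at most $D_i+O(\Lambda\ell)$. On the event of Lemma 3, both $\ell$ and $\max_iD_i$ are at most $W^*\log N$. Using $\Lambda\le\sqrt{N\Lambda}$, we obtain
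$$\Big|\sum_ia_i(\widehat m_i-m_i)\Big|\le\sum_i|a_i|(b_i+\varepsilon W_i)+O\{(\log N)^2\sqrt{N\Lambda}\}\,W^*$$
with probability at least $1-\alpha-o(1)$. All bounds are uniform over $\mathcal P^N$. ∎

## S4 Proof of Theorem 2

We encode a report as $(\widehat m,\omega)$, where
$$\omega=\frac z{\kappa\delta}\Big(\frac{\widehat m-L}w-1,\ \frac{U-\widehat m}w-1\Big).$$
Here $w$ and $\kappa$ always refer to the given smooth model. Let $\Gamma$ be the standard normal law on $\mathbb R^2$.

For sequences of laws, write $P\approx P'$ if $P-P'$ equals $fP'$ plus a negligible measure, where $\|f\|_\infty=\tilde O(\delta)$. This is an equivalence relation. It is preserved by measurable maps and, when it holds uniformly, by mixing. It holds if the log likelihood ratio is $\tilde O(\delta)$ under both laws.

We use two instances, obtained by comparing densities and applying Stirling's formula.

- Normal laws with covariance eigenvalues bounded away from $0$ and $\infty$ are equivalent if their means and covariances differ by $\tilde O(\delta)$.
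- Gamma laws with a common rate and shapes of order $\sqrt n$ are equivalent if the shapes differ by $\tilde O(1)$. Each is equivalent to the normal law with the same mean and variance.

### S4.1 Reports in the smooth model

**Lemma 4.** *In the smooth model, $\operatorname{Law}(\omega)\approx\Gamma$.*

*Proof.* Take $m=0$ and condition on the history up to the stopping time $L$. Outside an event of negligible probability, $L=\tilde O(n^{-1/2})$, the number at risk is $ny_0+\tilde O(\sqrt n)$, and
$$\widehat s(L)=s+\tilde O(1/n),\qquad \widehat H(L)=\log2-zs+\tilde O(1/n).$$

Consider the next $\lceil\sqrt n\log n\rceil$ exits from the risk set, each marked as an event or a censoring. They occur within $\tilde O(n^{-1/2})$ of $0$. There the two intensities equal $\nu=ny_0h_T(0)$ and $ny_0h_C(0)$, up to factors $1+\tilde O(n^{-1/2})$.

Compare these exits with a marked Poisson process having those constant intensities. The log likelihood ratio has one term for each exit. Under either law, each term is $\tilde O(n^{-1/2})$ and has conditional mean $\tilde O(1/n)$. After truncation, Azuma's inequality makes the sum $\tilde O(\delta)$. We may therefore work with the Poisson process, whose spacings and marks are independent.

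The numbers of exits in $(L,\widehat m]$ and $(\widehat m,U]$ depend only on the marks. Each event raises $\widehat H$ by $\{1+\tilde O(n^{-1/2})\}/(ny_0)$, and each of the two intervals requires a rise of $zs+\tilde O(1/n)$. Each interval thus contains $k+\tilde O(1)$ events, where $k=\lceil ny_0zs\rceil$.

Runs of censorings have length $\tilde O(1)$. So the two numbers of exits differ by $\tilde O(1)$ from those needed for the first $k$ events and the next $k$ events. Conditional on the marks, the comparison of gamma laws allows us to substitute the latter numbers. The two lengths then become independent gamma variables with shape $k$ and rate $\nu$. Finally,
$$k/\nu=w+O(1/n),\qquad k^{-1/2}=\{1+O(n^{-1/2})\}\kappa\delta/z .$$
The normal comparison completes the proof. ∎

### S4.2 The case $\gamma<1/4$

Both of our constructions use uncensored studies with
$$Q(\log2+x/\sqrt n)=m+w\{F(x)-F(0)\},\qquad |x|\le2\log n.\tag{S7}$$
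Here $F$ is a random nondecreasing function, and $m=\theta+\tau V$ for an independent standard normal $V$. Outside this window, extend $Q$ in any strictly increasing, left-continuous way. The event times are $Q$ applied to a standard exponential sample. The points $x_-,x_0,x_+$ depend only on that sample.

Our functions $F$ have flat parts. At the end of each construction, we add to $F$ a linear function with a very small positive slope. This makes the survival function continuous, with a positive continuous density at the median. Given the exponential sample, and outside the exceptional events identified below, the report has a density on $\mathbb R^3$, and the modification translates it. Its effect in total variation can therefore be made as small as we please.

Let $(S_j)_{j\in\mathbb Z}$ be a random walk with $S_0=0$ and standard normal increments $\zeta_j=S_{j+1}-S_j$. For a small $\eta>0$, put
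$$q(x)=\lceil x/z+\eta\rceil-1,\qquad F(x)=q(x)+(\kappa\delta/z)S_{q(x)}.$$
Then $F$ is nondecreasing on the window outside an event of negligible probability. On that event, take $F=q$.

Unless $Z$ is within $e_n$ of a jump of $q$, Lemma 1(a) gives $\omega=(\zeta_{q(Z)-1},\zeta_{q(Z)})$. The latter pair has law $\Gamma$. So $\operatorname{Law}(\omega)$ is within $\tilde O(n^{-1/4})$ of $\Gamma$ in total variation.

In both this population and the smooth model, $m$ is independent of $(\widehat m-m,\omega)$, and $\widehat m-m=\tilde O(n^{-1/2})$. Both report laws are therefore within $\tilde O(n^{-1/4})$ of $\mathrm{Normal}(\theta,\tau^2)\otimes\Gamma$. Since $\gamma<1/4$, part 1 follows.

The average of $(\widehat m_i-m_i)/w$ converges in probability to $Eq(Z)$, which tends to $-1/2$ as $\eta\to0$. This proves part 2 for one sign. The reflection $-q(-x)$, made left-continuous, gives the other.

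### S4.3 Any polynomial number of studies

Assume that $\kappa>1$.

**Step 1: a first approximation.** Choose $\kappa_1\in(1,\kappa)$ close to $\kappa$. Start with the function $\{1-\kappa_1(z-x)/z\}_+$ on $[0,z]$, and extend it so that it increases by $1$ over each period $z$. It vanishes at $0$, and its mean at $Z$ is $-\rho(\kappa_1)$. Convolution with a narrow smooth kernel gives a smooth function $q$ with
$$q(x+z)=q(x)+1,\qquad Eq(Z)-q(0)<-\rho(\kappa)+\varepsilon/2.\tag{S8}$$
The periodic function $g=zq'/\kappa$ satisfies $0\le g\le\kappa_1/\kappa<1$. It vanishes on exactly one nondegenerate closed interval per period, which we call a *plateau*.

Let $\eta>0$ be a small constant, to be chosen in Step 2. Take smooth periodic functions $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$. We require $\chi_0=1$ within $\eta/2$ of the plateaus, and $\chi_0=0$ at distances greater than $\eta$ from them.

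Number the plateaus consecutively, and likewise the gaps between them. Let $j(x)$ index the plateau nearest to $x$, with $j(0)=0$, and let $j'(x)$ index the gap containing $x$. With an independent copy $S'$ of the random walk, put
$$Y(x)=\chi_0(x)S_{j(x)}+\chi_1(x)S'_{j'(x)},\qquad F=q+(\kappa\delta/z)\sqrt{1-g^2}\;Y .$$

The function $Y$ is smooth, and $Y,Y'=\tilde O(1)$ on the window. Thus
$$F'=\{1+\tilde O(\delta)\}q'+O(\delta)Y'.$$
Where $Y'\ne0$, the derivative $q'$ is bounded away from zero. So $F$ is nondecreasing outside an event of negligible probability, on which we again take $F=q$. The expectations $E$ below refer to (S7) with this $F$.

Without censoring, the reports are order statistics with nonrandom ranks, separated by $z\sqrt n/2+O(1)$. By Rényi's representation, $x_-$ and the two gaps are independent. Each gap is $\{1+O(n^{-1/2})\}\,2/\sqrt n$ times a gamma variable of that shape. Quantile coupling of the gaps, together with Lemma 1(a) for $x_-$, gives independent standard normal variables $Z,\xi_1,\xi_2$ with
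$$x_0=Z+\tilde O(\delta),\qquad x_0-x_-=z+\delta\xi_1+\tilde O(\delta^2),\qquad x_+-x_0=z+\delta\xi_2+\tilde O(\delta^2).$$

Let $J=j(Z)$. The term $q$ contributes $g(Z)(\xi_1,\xi_2)+\tilde O(\delta)$ to $\omega$. The other term is linear in $O(\log n)$ increments of the two walks. Up to changes of $\tilde O(\delta)$ in its coefficients, it equals
$$\sqrt{1-g(Z)^2}\;\big(Y(Z)-Y(Z-z),\ Y(Z+z)-Y(Z)\big).$$
Given $Z$, the pair in parentheses has law $\Gamma$, and it involves only $\zeta_{J-1}$ and $\zeta_J$ among the $\zeta_j$.

Condition on the exponential sample, on $(Z,\xi_1,\xi_2)$ and on the remaining $\zeta_j$. Then $\omega$ is normal, with mean $g(Z)(\xi_1,\xi_2)+\tilde O(\delta)$ and covariance $\{1-g(Z)^2\}I_2+\tilde O(\delta)$. Averaging over $\xi_1$ and $\xi_2$ gives
$$\operatorname{Law}\big(\omega\mid Z,(\zeta_j)_{j\ne J-1,J}\big)\approx\Gamma,\tag{S9}$$
uniformly outside an event of negligible probability.

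**Step 2: adjusting the law of $\omega$.** We claim that, for small enough $\eta$ and every measurable $f$ with $\|f\|_\infty\le1$, there is a function $\Psi$ of $(\zeta_j)$ such that
$$\|\Psi\|_\infty=\tilde O(1),\qquad E[\Psi;\,\omega\in\cdot\,]=f\Gamma+\text{a negligible measure},\tag{S10}$$
uniformly in $f$.

Write the Hoeffding decomposition of $f$ under $\Gamma$ as
$$f=\bar f+f_1(\omega_1)+f_2(\omega_2)+f_{12}(\omega_1,\omega_2).$$
Let $\mathcal A$ be the event that $Z$ lies in a plateau, at distance at least $\eta$ from its ends. Put $\bar J=E(J\mid\mathcal A)$ and
$$\Sigma=\sum_{|j|\le3\log n/z}\big\{f_{12}(\zeta_{j-1},\zeta_j)+(\bar J-j)f_1(\zeta_j)+(1-\bar J+j)f_2(\zeta_j)\big\}.$$
As $\eta\to0$, the probability $P(\mathcal A)$ stays bounded below and $\bar J$ stays bounded. We split the measure $E[\Sigma;\omega\in\cdot\,]$ into three parts, ignoring negligible measures.

- On $\mathcal A$, we have $\omega=(\zeta_{J-1},\zeta_J)$. The conditional mean of $\Sigma$ given $Z$ and this pair is
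$$f(\omega)-\bar f+(\bar J-J)\{f_1(\omega_1)+f_1(\omega_2)-f_2(\omega_1)-f_2(\omega_2)\}.$$
The pair is independent of $Z$, so this part equals $P(\mathcal A)(f-\bar f)\Gamma$.

- If $Z$ is farther than $2\eta$ from the plateaus, $\omega$ does not involve $(\zeta_j)$. Since $E\Sigma=0$, this part vanishes.

- The remaining event $\mathcal B$ satisfies $E[1+|Z|;\mathcal B]=O(\eta)$. The terms of $\Sigma$ that involve $\zeta_{J-1}$ or $\zeta_J$ sum to $O(1+|Z|)$. The other terms sum to $\tilde O(1)$ and have mean zero given $Z$. By (S9), this part has density $O(\eta)+\tilde O(\delta)$ with respect to $\Gamma$.

Choose $\eta$ small. For large $n$, the weight $\bar f+\Sigma/P(\mathcal A)$ then produces $(f-\tilde f)\Gamma$ with $\|\tilde f\|_\infty\le1/2$. Apply the same construction to $\tilde f$, and repeat $\lceil\log^2n\rceil$ times. The sum of the weights satisfies (S10).

**Step 3: adjusting the joint law with $\widehat m$.** In both models, let $e=(\widehat m-m)/\tau$. Set $e=0$ on the event $|e|>n^{-1/2}\log^2n$, which has negligible probability. A report is then equivalent to $(V+e,\omega)$, where $V$ is independent of $(e,\omega)$. Write $E_0$ for expectation in the smooth model, and fix an integer $M>2\gamma+2$.

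We choose functions $\Psi_0,\dots,\Psi_M$ of $(\zeta_j)$ such that, up to negligible measures,
$$\sum_{l=0}^jE\Big[\Psi_{j-l}\frac{e^l}{l!};\,\omega\in\cdot\,\Big]=E_0\Big[\frac{e^j}{j!};\,\omega\in\cdot\,\Big],\qquad j=0,\dots,M.\tag{S11}$$
For $j=0$, Lemma 4, (S9) and (S10) give a solution with $\|\Psi_0-1\|_\infty=\tilde O(\delta)$. For $j\ge1$, the measure that $\Psi_j$ must produce has, by induction, density $\tilde O(n^{-j/2})$ with respect to $\Gamma$. So (S10) gives a solution with $\|\Psi_j\|_\infty=\tilde O(n^{-j/2})$.

Let $\phi_j=(-1)^j\phi^{(j)}$, so that $\phi_j/\phi$ is the $j$th Hermite polynomial. Reweight the population by
$$\Psi^*=\sum_{j=0}^M\frac{\phi_j(V)}{\phi(V)}\Psi_j .$$
Taylor's formula gives $\phi_j(x-e)=\sum_{l\le M-j}\phi_{j+l}(x)e^l/l!$, with a remainder of $L^1$ norm $O(|e|^{M-j+1})$. By (S11), the weighted law of $(V+e,\omega)$ is within $\tilde O(n^{-(M+1)/2})$ in total variation of
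$$\sum_{j=0}^M\phi_j(x)\,dx\;E_0[e^j/j!;\,\omega\in\cdot\,].$$
The same is true of the law in the smooth model.

On $|V|\le\log n$, we have $\Psi^*=1+o(1)$ uniformly, and the complement contributes a negligible measure. Restrict to this event and normalize. The weight depends on $V$ and $(\zeta_j)$ but not on the exponential sample. It therefore defines a population of survival functions, and each study still consists of $n$ i.i.d. observations. One report from this population is within $\tilde O(n^{-(M+1)/2})=o(1/N)$ in total variation of one from the smooth model. This proves part 1.

Finally, $(\widehat m-m)/w=q(Z)-q(0)+\tilde O(\delta)$, and the reweighting leaves the law of $Z$ unchanged. Part 2 follows from (S8) and the law of large numbers. Reflecting $q$ gives the other sign. ∎

For Remark 2, truncate $\widehat m-\theta$ at $\pm(\tau+1)\log n$. Its mean is $\tilde O(n^{-3/4})$ in the smooth model by Lemma 1, and hence also in the new population. Comparing with (S8) gives $Em-\theta\ge\{\rho(\kappa)-\varepsilon\}w$ in the new population.

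## S5 Proofs of Theorem 3 and Proposition 2

In the smooth model, the function in Lemma 1 satisfies
$$q(x)=(w/z)x+\tilde O(1/n),\qquad |x|\le4\log n.\tag{S12}$$
Hence $W_i=2w\{1+\tilde O(\delta)\}$ and $A_i,A_i'=\tilde O(\delta w)$ for all studies at once.

*Proof of Theorem 3.* For the upper bounds, we use Theorem 1 with $a_i=1/N$. The last term in (1) is $O_p\{(\log N)^3\sqrt{\Lambda/N}\}\bar W$. This is $o_p(\bar W)$ for $b^{(1)}$ and $b^{(3)}$, and also for $b^{(2)}$ when $\gamma>1/4$. The relative length of (1) therefore converges to $1/2+2\varepsilon$ for $b^{(1)}$, and to $2\varepsilon$ for $b^{(3)}$.

For $b^{(2)}$, take $\kappa_0=\kappa$. By Lemma 1(b) and (S12), with $\xi=(\xi_2-\xi_1)/\sqrt2$,
$$\frac\Pi w=\frac{\kappa(|\xi|-r)_+}{2z\phi(z)\phi(r)}+o(1)(1+|\xi_1|+|\xi_2|).$$
Since $E(|\xi|-r)_+\le2\phi(r)/r^2$, the relative length is at most
$$\rho(\kappa)+2\varepsilon+\frac{\kappa}{z\phi(z)r^2}+o_p(1).$$
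Taking $\varepsilon$ small and $r$ large proves the upper bounds.

For the lower bounds, we may assume that $\rho^*>0$. Let $I$ be honest, and let $\bar m=N^{-1}\sum_i\widehat m_i$. Under the population of Theorem 2 with the plus sign,
$$P\{\sup I\ge\bar m+(\rho^*-\varepsilon)w\}\ge1-\alpha-o(1).$$
This event depends only on the reports, so the inequality also holds in the smooth model. The minus sign gives the corresponding inequality for $\inf I$. In the smooth model, the length of $I$ is thus at least $2(\rho^*-\varepsilon)w$ with probability at least $1-2\alpha-o(1)$. Since $\alpha<1/2$ and $\bar W/(2w)\to1$ in probability, no number below $\rho^*$ is attainable. ∎

*Proof of Proposition 2.* For each study, let $\sigma^*=q(1)$, which is nonrandom. By Lemma 1(a), for $x\in\{0,1\}$,
$$R(x-Z-e_n)\le m+q(x)\le R(x-Z+e_n).$$
Hence $|m+q(x)-\widehat m-(x-Z)\widehat\sigma|\le\Delta$ for both values of $x$. Since $|Z|\le\log n$ outside an event of negligible probability, it follows that
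$$|\sigma^*-\widehat\sigma|\le2\Delta,\qquad|\widehat m-m-\sigma^*Z|\le(1+2\log n)\Delta .$$
The variable $\sum_ia_i\sigma_i^*Z_i$ is exactly normal, with mean zero and variance $\sum_ia_i^2\sigma_i^{*2}$. This proves honesty.

In the smooth model, Lemma 1(a) and (S12) give $\widehat\sigma_i=w/z+\tilde O(n^{-3/4})$ and $\Delta_i=\tilde O(n^{-3/4})$. The length is therefore $2w/\sqrt N+\tilde O(n^{-3/4})$. The second term is of smaller order when $\gamma<1/2$. ∎
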